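\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\operatorname{MSE}}

\title{Fairwashing Pixel by Pixel:\\ Sharp Bounds for Off-Manifold Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be altered away from its data so that its predictions stay the same while its explanations change.
Anders et al.\ (2020) stated that any target explanation can be reached in this way with mean-squared error $d/D$, where $d$ and $D$ are the dimensions of the data manifold and the input space.
We show that this bound fails for signed maps in the pixel basis, and we replace it by sharp results.
For gradient heatmaps of images with $c$ channels, all but $\lfloor 2d/c\rfloor$ pixels can be set to a prescribed target at every point of any data manifold.
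This number is optimal for all even $d$.
For colour images whose tangent vectors are not concentrated on few pixels, the error can be made arbitrarily small on every pixel, with $d$ and $D$ fixed.
Signed maps can be prescribed exactly in all but $2d$ coordinates, which is optimal for all $d$.
We also extend the heatmap bounds to Integrated Gradients and prove that projection on the tangent space does not protect this method.
\end{abstract}

\section{Introduction}
An auditor who doubts a classifier may ask which input features drive its decisions.
The answer usually comes as a heatmap with one relevance score per pixel.
Its value as evidence depends on how much of it the owner of the model can dictate without changing any prediction.

Anders et al.~\cite{anders} gave a geometric answer.
Suppose that the data lies on a $d$-dimensional manifold $S\subset\R^D$.
The values of a classifier $g$ on $S$ fix only $d$ of its $D$ directional derivatives.
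Their Theorem~2 concludes that some classifier $\tilde g$ with $\tilde g|_S=g|_S$ reproduces any target explanation up to a mean-squared error of $\epsilon=d/D$.

That count is made in coordinates adapted to $S$, whereas the auditor sees pixels.
In the pixel basis, a single tangent direction can involve all $D$ coordinates, and the bound fails already for a straight line (Section~\ref{sec:theory}).
The experiments in \cite{anders} nevertheless succeed.
They compare heatmaps, which record the size of the explanation in each pixel and discard its signs.

We determine how far heatmaps can be manipulated.
At one data point, an adversary can choose the hidden signs so that the tangential constraints cancel.
The difficulty is that these choices must fit together continuously over all of $S$.
This has a topological cost, which we compute, and which disappears for colour images under a natural condition.

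Our contributions are the following:
\begin{itemize}
\item On every data manifold, gradient heatmaps can be prescribed in all but $\lfloor 2d/c\rfloor$ pixels, where $c$ is the number of channels. The mean-squared error is then at most $\epsilon/2$ (Theorem~\ref{th:main}). For even $d$, the pixel count is optimal (Theorem~\ref{th:lower}).
\item For $c\ge2$ and tangent vectors that are spread over many pixels, the error $\epsilon$ is replaced by any positive number (Theorem~\ref{th:main}). This condition can hold with $d$ proportional to $D$ (Theorem~\ref{th:typical}).
\item For signed maps, we give the smallest attainable error and show that all but $2d$ coordinates can be matched exactly (Theorem~\ref{th:signed}). This is optimal for all $d$ (Theorem~\ref{th:lower}).
\item We cover Integrated Gradients, which Theorem~2 of \cite{anders} omits. We characterize its attainable maps and show that its tangent-space-projected version can be made equal to that of any other classifier (Theorem~\ref{th:ig}).
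\end{itemize}

\subsection{Related Works}
The closest work is \cite{anders}, from which we take the setting and the idea of prescribing normal derivatives.
It builds on the empirical attack of \cite{heo}.
In \cite{slack,frye}, the behaviour of a model off the manifold is used to mislead LIME and Shapley values; see \cite{survey} for a survey.
We know of no later work that improves the bound of \cite{anders} uniformly over a data manifold.

In \cite{bilodeau}, it is proved that Integrated Gradients and SHAP at a given input do not determine the behaviour of the model near that input.
In \cite{guenther}, explanations at finitely many inputs are shown to be uninformative for rich model classes.
We instead prescribe explanations on all of $S$ with one model, which meets obstructions that are absent for finite sets.
In \cite{srinivas}, gradients are changed by adding a common function to all logits.
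Our models preserve the logits themselves on $S$.
The tangential share of an explanation is studied in \cite{bordt}.

Our proofs borrow several classical ideas.
A vertex of a cube cut by $r$ linear equations has at most $r$ fractional coordinates, a basic step in discrepancy theory \cite{beckfiala}.
Results on balancing a fixed family of vectors, including the recent solution of the Koml\'os problem \cite{guo}, do not give solutions that vary continuously.
We obtain continuity from a dimension count like the one in Whitney's immersion theorem \cite{lee}.
Our spreading condition is a weighted block form of the null space property of compressed sensing \cite{cohen,stojnic}.
To exploit it, we combine an index computation similar to those for polygon spaces \cite{farber} with a parametrized form of the saddle-avoidance argument of \cite{lsjr,panageas}.

\subsection{Explanation Methods}
An input has $n$ pixels with $c$ channels each, so that $D=nc$.
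Greyscale and tabular data have $c=1$.
For $v\in\R^D$, we write $v^i$ for the $i$-th coordinate, $v_p\in\R^c$ for the block of pixel $p$, and $v_J$ for the blocks in a set $J$ of pixels.
Coordinates are listed pixel by pixel, and $|\cdot|$ is the Euclidean norm.

A classifier is a $C^1$ function $g:\R^D\to\R$, thought of as a logit.
Several logits can be treated one at a time.
The word \emph{smooth} means $C^\infty$.
We study three methods, all linear in $g$.

\textbf{Gradient:} $h_g(x)=\nabla g(x)$.

\textbf{x $\odot$ Grad:} $h_g(x)=x\odot\nabla g(x)$.
In \cite{anders}, $\epsilon$-LRP is handled by identifying it with this formula. Our results cover it in the same sense.

\textbf{Integrated Gradients} \cite{ig}\textbf{:} for a baseline $\bar x$,
\[
h_g(x)=(x-\bar x)\odot\overline\nabla g(x),\qquad
\overline\nabla g(x)=\int_0^1(\nabla g)\big(\bar x+s(x-\bar x)\big)\,ds .
\]

Fix any norm $\|\cdot\|$ on $\R^c$, with dual norm $\|\cdot\|_*$.
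The \emph{heatmap} of a signed map $v\in\R^D$ is
\[
H(v)=\big(\|v_1\|,\dots,\|v_n\|\big).
\]
The $\ell_1$ norm is used in \cite{anders} and the maximum norm in \cite{simonyan}.
The mean-squared error $\MSE$ is averaged over the $n$ pixels for heatmaps and over the $D$ coordinates for signed maps.

\section{Manipulation of Explanations}
We first state two results on continuous families of linear constraints and then apply them to classifiers.

\subsection{Mathematical Background}
Manifolds are smooth, second countable and without boundary; see \cite{lee} for the standard facts we use.
Let $S$ be a manifold of dimension $d\ge0$.
A \emph{constraint field} of rank $r\ge1$ on $S$ is a family $E$ of $r$-dimensional subspaces $E_x\subset\R^D$ whose orthogonal projectors $P_x$ depend smoothly on $x\in S$.
The pairs $(x,u)$ with $u\in E_x$ form a manifold of dimension $d+r$.
For a map $v:S\to\R^D$, we write $v\perp E$ if $P_xv(x)=0$ for all $x$.

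The following rounding theorem is proved in Appendix~\ref{app:round}.

\begin{theorem}\label{th:round}
Let $E$ be a constraint field of rank $r$ on $S$, and let $b:S\to\R^D$ be continuous.
\begin{enumerate}
\item[(a)] Let $t:S\to\R^n$ be continuous with $\|b(x)_p\|<t_p(x)$ for all $x$ and $p$.
There is a continuous $v:S\to\R^D$ with $v-b\perp E$ and $\|v(x)_p\|\le t_p(x)$ for all $x$ and $p$, such that at each $x$ equality holds for all but at most $\lfloor (d+r)/c\rfloor$ pixels.
\item[(b)] There is a continuous $e:S\to\R^D$ with $e-b\perp E$ such that each $e(x)$ has at most $d+r$ non-zero coordinates.
\end{enumerate}
\end{theorem}

The exceptional pixels depend on $x$.
To remove them, we have to exclude constraints that are concentrated on a few pixels.

\begin{definition}
Let $c\ge2$ and let $t:S\to[0,\infty)^n$ be continuous.
The field $E$ is \emph{spread} for $t$ if
\begin{equation}\label{eq:spread}
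\sum_{p\in J}t_p(x)\|u_p\|_*<\sum_{p\notin J}t_p(x)\|u_p\|_*
\end{equation}
for all $x\in S$, all non-zero $u\in E_x$, and all sets $J$ of pixels with $(c-1)|J|<d+r$.
\end{definition}

For RGB images and $E_x=T_xS$, this says that at least $d$ pixels are needed to carry half of the weighted mass of a tangent vector.
In Appendix~\ref{app:spread}, we prove:

\begin{theorem}\label{th:spread}
If $E$ is spread for $t$, then for every $\delta>0$ there is a smooth $v\perp E$ with
\[
\big|\,\|v(x)_p\|-t_p(x)\big|\le\delta\qquad\text{for all $x\in S$ and all $p$.}
\]
\end{theorem}

Neither theorem requires compactness, or any bound on the curvature, volume or topology of $S$.

\subsection{Explanation Manipulation: Theory}\label{sec:theory}
\textbf{Assumption:} $S\subset\R^D$ is a properly embedded submanifold of dimension $d\ge1$ that contains the data, and $\epsilon=d/D$.
For x$\odot$Grad, no coordinate of $x$ vanishes on $S$ (compare Appendix~A.2 of \cite{anders}).
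For Integrated Gradients, no coordinate of $x-\bar x$ vanishes on $S$, and $x-\bar x\notin T_xS$ for all $x\in S$.
If $D>2d$, the last condition excludes only a null set of baselines.

Each method has a constraint field on $S$.
Let $\Lambda_x$ be the identity, $\operatorname{diag}(x)$ or $\operatorname{diag}(x-\bar x)$ for the three methods respectively, and put
\[
E_x=\begin{cases}
\Lambda_x^{-1}\,T_xS & \text{for Gradient and x$\odot$Grad, so that } r=d,\\
\Lambda_x^{-1}\big(T_xS+\R(x-\bar x)\big) & \text{for Integrated Gradients, so that } r=d+1.
\end{cases}
\]
The next statement turns fields into classifiers.
Its smooth case for the first two methods is essentially Theorem~1 of \cite{anders}.
A proof is given in Appendix~\ref{app:ext}.

\begin{theorem}\label{th:ext}
For each of the three methods and every smooth $v\perp E$, there is a smooth $F:\R^D\to\R$ with $F|_S=0$ and $h_F|_S=v$.
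For Gradient and x$\odot$Grad, the fields $h_F|_S$ with $F\in C^1$ and $F|_S=0$ are exactly the continuous fields $v\perp E$.
\end{theorem}

As in \cite{anders}, we bound targets by $\frac12$ and regard one global scale factor $\lambda$ of the explanation as a convention.
It cancels when heatmaps are normalized for display.
Our main result is the following.

\begin{theorem}\label{th:main}
Let $g$ be a classifier with $C_g=\sup_{x\in S}\max_p\|h_g(x)_p\|<\infty$.
Let $t:S\to[0,\frac12]^n$ be a continuous target heatmap, and let $k=\lfloor(d+r)/c\rfloor$.
In each of the following cases, there is a classifier $\tilde g$ with
\[
\tilde g|_S=g|_S
\]
whose heatmap $R=H(h_{\tilde g})/\lambda$ has the stated properties at every $x\in S$.
\begin{enumerate}
\item[(a)] The method is Gradient or x$\odot$Grad, and $\lambda>0$ satisfies $\|h_g(x)_p\|<\lambda t_p(x)$ for all $x$ and $p$.
Then $R_p\le t_p$ for all pixels, and $R_p=t_p$ for all but at most $k=\lfloor 2d/c\rfloor$ of them. In particular,
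\[
\MSE(R,t)\le\frac{k}{4n}\le\frac{\epsilon}{2}.
\]
\item[(b)] The method is any of the three, $0<\delta\le\frac12$, and $\lambda>3C_g/\delta$.
Then $R_p\le t_p+\delta$ for all pixels, and $|R_p-t_p|\le\delta$ for all but at most $k$ of them.
In particular, $\MSE(R,t)\le k/(4n)+\delta^2$.
\item[(c)] In addition to the hypotheses of (b), $c\ge2$ and $E$ is spread for $t$.
Then $|R_p-t_p|\le\delta$ for \emph{all} pixels. In particular,
\[
\MSE(R,t)\le\delta^2 .
\]
\end{enumerate}
In (b) and (c), one can take $\tilde g=g+\lambda F$ with a smooth $F$ that does not depend on $g$ or $\lambda$.
\end{theorem}

\textbf{Proof:}
(a) Apply Theorem~\ref{th:round}(a) with $b=h_g/\lambda$ to obtain $v$.
The field $\lambda v-h_g$ is continuous and orthogonal to $E$.
By Theorem~\ref{th:ext}, it equals $h_F|_S$ for a $C^1$ function $F$ that vanishes on $S$.
The classifier $\tilde g=g+F$ then has $R=H(v)$.
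Each exceptional pixel has squared error at most $\frac14$, and $k/(4n)\le 2d/(4nc)=\epsilon/2$.

(b) Apply Theorem~\ref{th:round}(a) with $b=0$ and the positive target $(t_p+\delta/3)_p$.
Approximate the resulting field uniformly by a smooth one and apply $1-P_x$, which does not increase the Euclidean approximation error.
This gives a smooth $v\perp E$ whose blocks are within $\delta/3$ of the original ones in the norm $\|\cdot\|$.
Take $F$ from Theorem~\ref{th:ext} and set $\tilde g=g+\lambda F$.
On $S$, we have
\[
h_{\tilde g}/\lambda=v+h_g/\lambda,
\]
and the last term changes each block by less than $\delta/3$.
The three errors add up to at most $\delta$.
An exceptional pixel has $0\le R_p\le t_p+\delta$, so its error is at most $\frac12$.

(c) Take $v$ from Theorem~\ref{th:spread} with accuracy $\delta/3$, and define $F$ and $\tilde g$ as in (b). $\square$

\medskip
\textbf{Intuition:}
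Let $c=1$ and $r=d$.
At one point, the adversary can meet $d$ linear constraints by choosing signs and giving up $d$ pixels.
As the point moves, some signs have to change, and a coordinate that changes sign passes through zero.
On a $d$-dimensional manifold, $d$ such changes can be forced to coincide, which gives $2d$.
With several channels, a block can instead rotate at constant norm, and the heatmap does not show this rotation.

For example, with the value $d=30$ used for MNIST in \cite{anders}, part (a) controls at least $724$ of the $784$ pixels exactly.
The factor $\frac12$ in front of $\epsilon$ should not be overinterpreted, since heatmaps have half the range of signed maps.
The gain in (a) is a pixel count that is valid in the basis the auditor sees and is sharp. The gain in (c) is that the error is no longer tied to $\epsilon$.

\medskip
\textbf{Signed maps:}
If the auditor also sees the signs, the situation is as follows.

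\begin{theorem}\label{th:signed}
Consider Gradient or x$\odot$Grad, a classifier $g$, and a continuous target $h^t:S\to\R^D$.
\begin{enumerate}
\item[(a)] Every classifier $\tilde g$ with $\tilde g|_S=g|_S$ satisfies
\[
\MSE\big(h_{\tilde g}(x),h^t(x)\big)\ge\tfrac1D\big|P_x\big(h_g(x)-h^t(x)\big)\big|^2\qquad(x\in S),
\]
and one such classifier attains equality at all $x\in S$.
\item[(b)] There is a classifier $\tilde g$ with $\tilde g|_S=g|_S$ such that, at every $x\in S$, the maps $h_{\tilde g}(x)$ and $h^t(x)$ agree in all but at most $2d$ coordinates.
\end{enumerate}
\end{theorem}

\textbf{Proof:}
Let $b=h_g-h^t$.
By Theorem~\ref{th:ext}, the attainable errors $e=h_{\tilde g}-h^t$ are exactly the continuous fields with $P_xe=P_xb$.
The shortest one is $e=P_xb$, which proves (a).
Theorem~\ref{th:round}(b) proves (b). $\square$

\medskip
Part (a) is elementary, and it shows when the bound of \cite{anders} holds for the Gradient method.
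If $h_g$ and $h^t$ have components at most $\frac12$ in absolute value in an orthonormal frame whose first $d$ vectors span $T_xS$, then the minimum is at most $\epsilon$.
The same bounds in the pixel basis do not suffice.
Let
\[
S=\R\,(1,\dots,1),\qquad g=0,\qquad h^t=(\tfrac12,\dots,\tfrac12).
\]
Every $\tilde g$ that vanishes on $S$ has $\nabla\tilde g\perp h^t$ there.
Its error is therefore at least $\frac14$, however $\nabla\tilde g$ is rescaled, although $\epsilon=1/D$.

\subsection{Explanation Manipulation: Methods}
\textbf{Flat Submanifolds and Logistic Regression:}
Let $S=x_0+T$ for a $d$-dimensional subspace $T$, and let $g$ be an affine logit with weight vector $w$.
Consider the Gradient method and a constant target with $\|w_p\|<\lambda t_p$.
Nothing depends on $x$, so we can apply Theorem~\ref{th:round}(a) over a one-point manifold, with $E=T$ and $b=w/\lambda$.
With the resulting $v$, the model
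\[
\tilde g(x)=g(x)+\langle\lambda v-w,\,x-x_0\rangle
\]
is again a logistic regression.
It agrees with $g$ on $S$ and misses the target in at most $\lfloor d/c\rfloor$ pixels.
This count is attained when $w=0$ and $T$ is spanned by the first $d$ coordinate vectors.
The passage from $d$ to $2d$ in Theorem~\ref{th:main} is thus the price of constraints that vary with $x$.

\textbf{General Case:}
The field of Theorem~\ref{th:round}(a) is obtained by projecting a large multiple of one generic vector on the convex set of admissible explanations at $x$.
The field of Theorem~\ref{th:spread} is obtained by a gradient flow on the colour directions, started from the same generic point for all $x$.
If $S$ is compact, the function $F$ can be approximated in $C^1$, on a ball containing $S$ and $\bar x$, by a $\tanh$ network \cite{hornik}.
Theorem~\ref{th:main} then holds with a network added to $g$, up to arbitrarily small further errors in outputs and heatmaps.

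The spreading condition holds for most orientations of a manifold that does not have too many tangent directions.
The proof, in Appendix~\ref{app:typical}, is the standard argument for random subspaces \cite{flm}.

\begin{theorem}\label{th:typical}
Let $c\ge2$ and $\tau>0$. There is $\kappa\in(0,1)$, depending only on $c$, $\tau$ and $\|\cdot\|$, with the following property.
Let $t\in[0,\frac12]^n$ be a constant target with mean at least $\tau$.
Suppose that $d\le\kappa n$ and that the unit tangent vectors of $S$ are covered by at most $e^{\kappa n}$ balls of radius $\kappa$ centred at unit vectors.
For a uniformly random orthogonal matrix $O$, the tangent field of $OS$ is then spread for $t$ with probability at least $1-2e^{-\kappa n}$.
\end{theorem}

The unit sphere of an $m$-dimensional subspace is covered by $(3/\kappa)^m$ such balls.
The theorem therefore applies, for instance, to every manifold, however curved, inside a subspace of dimension at most $\kappa n/\log(3/\kappa)$.

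\section{Robust Explanations}
We now ask which parts of an explanation survive every manipulation.

\subsection{Robust Pixels: Theory}
The exceptional pixels of Theorems~\ref{th:main} and~\ref{th:signed} cannot be avoided in general.

\begin{theorem}\label{th:lower}
Let $D\ge2d$, and consider Gradient or x$\odot$Grad.
\begin{enumerate}
\item[(a)] Let $m=2d$ for even $d$ and $m=2d-1$ for odd $d$.
There is a compact connected $d$-dimensional $S\subset\R^D$ such that, whenever two classifiers agree on $S$, the first $m$ coordinates of their explanations agree at some point of $S$.
\item[(b)] There are a compact connected $d$-dimensional $S\subset\R^D$ and a smooth target $h^t$ such that every classifier vanishing on $S$ misses $h^t$ in at least $2d$ coordinates at some point of $S$.
\end{enumerate}
\end{theorem}

In (a), take $g=0$ and $t_p=\frac12$.
For every $\tilde g$ and $\lambda$, at least $\lfloor m/c\rfloor$ pixels of $R$ vanish at some point, where $\MSE(R,t)\ge\lfloor m/c\rfloor/(4n)$.
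For even $d$, both the count $k$ and the error $k/(4n)$ in Theorem~\ref{th:main}(a) are therefore optimal.
For odd $d$, the gap is at most one pixel.

\medskip
\textbf{Proof:}
It suffices to treat Gradient.
For x$\odot$Grad, translate $S$ into the positive orthant and multiply the target by $\Lambda_x$.

(a) Embed the projective plane smoothly as $Z\subset\R^4$.
By a theorem of Whitney \cite{whitney41,massey}, the twisted normal Euler number of a closed connected non-orientable surface embedded in $\R^4$ is congruent to twice its Euler characteristic modulo $4$.
For $Z$, this number $q$ is thus non-zero.
The pull-back of the normal bundle to the double cover $\mathbb S^2$ is orientable and has Euler number $\pm2q$.
Euler numbers multiply under products.
Hence the normal bundle of $Z^j\subset\R^{4j}$, pulled back to $(\mathbb S^2)^j$, has Euler number $\pm(2q)^j\ne0$.
It follows that every continuous normal field of $Z^j$ in $\R^{4j}$ has a zero.

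For $d=2j$, let $S=Z^j\times\{0\}\subset\R^D$.
If $F=\tilde g-g$ vanishes on $S$, the first $4j=2d$ coordinates of $\nabla F$ form such a normal field, so they vanish together somewhere.
For $d=2j+1$, let $S=Z^j\times\mathbb S^1\times\{0\}$, with $\mathbb S^1\subset\R^2$.
Fix a point of the circle whose tangent is the direction of coordinate $4j+1$.
On the corresponding copy of $Z^j$, we have $\partial_{4j+1}F=0$, and the first $4j$ derivatives vanish somewhere as before.

(b) Let $S=(\mathbb S^1)^d\times\{0\}$, with angles $\theta_1,\dots,\theta_d$.
Let $h^t$ equal $(-\sin\theta_j,\cos\theta_j)$ in coordinates $2j-1,2j$, and zero in the remaining ones.
If $\tilde g$ vanishes on $S$, then $e=\nabla\tilde g-h^t$ satisfies
\begin{equation}\label{eq:torus}
-e^{2j-1}\sin\theta_j+e^{2j}\cos\theta_j=-1 .
\end{equation}
On the cube $[0,\frac\pi2]^d$, put $\phi_j=\min(|e^{2j-1}|,1)-\min(|e^{2j}|,1)$.
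By \eqref{eq:torus}, $\phi_j\le0$ on the face $\theta_j=0$ and $\phi_j\ge0$ on the face $\theta_j=\frac\pi2$.
The Poincar\'e--Miranda theorem \cite{kulpa} states that continuous functions with these signs have a common zero.
At this zero, $e^{2j-1}$ and $e^{2j}$ are either both zero or both non-zero, and \eqref{eq:torus} excludes the first case for each $j$. $\square$

\subsection{TSP Explanations: Theory}
Let $\Pi_x$ be the orthogonal projector on $T_xS$.
The tangent-space-projected (tsp) explanations of \cite{anders} replace $\nabla g(x)$ by $\Pi_x\nabla g(x)$.
For Gradient and x$\odot$Grad, they depend only on $g|_S$, and our attacks leave them unchanged.

For Integrated Gradients, Appendix~C of \cite{anders} proposes to use the projector at $x$ along the whole path.
With the exact integral in place of a Riemann sum, this is
\[
\hat h_g(x)=(x-\bar x)\odot\Pi_x\overline\nabla g(x).
\]
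Invariance is claimed there only for paths inside $S$.
Under our assumption, it fails completely.

\begin{theorem}\label{th:ig}
Consider Integrated Gradients and a smooth classifier $g$.
\begin{enumerate}
\item[(a)] A smooth $h^t:S\to\R^D$ equals $h_{\tilde g}|_S$ for a smooth $\tilde g$ with $\tilde g|_S=g|_S$ if and only if $a=\Lambda_x^{-1}h^t$ satisfies two conditions: $\Pi_xa$ is the gradient along $S$ of a smooth function, and $\langle x-\bar x,a\rangle-g$ is constant on $S$.
\item[(b)] For every smooth classifier $g'$, there is a smooth $\tilde g$ with $\tilde g|_S=g|_S$ and $\hat h_{\tilde g}=\hat h_{g'}$ on $S$.
\end{enumerate}
\end{theorem}

\textbf{Proof:}
Write $y_s=\bar x+s(x-\bar x)$.
For smooth $\Phi$, let $(\mathcal L\Phi)(y)=\langle y-\bar x,\nabla\Phi(y)\rangle$.
Then $(\nabla\mathcal L\Phi)(y_s)=\frac{d}{ds}\big[s\,(\nabla\Phi)(y_s)\big]$, and therefore
\begin{equation}\label{eq:radial}
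\overline\nabla(\mathcal L\Phi)=\nabla\Phi .
\end{equation}

(a) If $\tilde g$ is smooth, so is $\Phi(x)=\int_0^1s^{-1}\big(\tilde g(y_s)-\tilde g(\bar x)\big)\,ds$, because the integrand extends smoothly to $s=0$.
Differentiation gives $\overline\nabla\tilde g=\nabla\Phi$.
Moreover, $\langle x-\bar x,\overline\nabla\tilde g(x)\rangle=\tilde g(x)-\tilde g(\bar x)$.
So both conditions are necessary.

Conversely, let $\Pi_xa$ be the gradient of $\phi$ along $S$, and extend $\phi$ to a smooth $\Phi_0$ on $\R^D$.
The field $a-\nabla\Phi_0$ is normal to $S$.
By the Gradient case of Theorem~\ref{th:ext}, it equals $\nabla\Phi_1|_S$ for a smooth $\Phi_1$.
On $S$, the function $\mathcal L(\Phi_0+\Phi_1)$ equals $\langle x-\bar x,a\rangle$, so it agrees with $g$ after adding a constant.
By \eqref{eq:radial}, its explanation is $h^t$.

(b) The normal vector $\nu=(1-\Pi_x)(x-\bar x)$ does not vanish on $S$. Put
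\[
a=\overline\nabla g'+\frac{g-g'}{|\nu|^2}\,\nu .
\]
Then $\Pi_xa=\Pi_x\overline\nabla g'$ is a gradient along $S$, and $\langle x-\bar x,a\rangle=g-g'(\bar x)$.
Part (a) gives a $\tilde g$ with $\overline\nabla\tilde g=a$ on $S$, whence $\hat h_{\tilde g}=\hat h_{g'}$. $\square$

\medskip
A discriminating model can thus display, on all data, exactly the projected Integrated Gradients of a fair one.

\section{Conclusion}
Agreement on a $d$-dimensional data manifold protects at most $\lfloor2d/c\rfloor$ pixels of a gradient heatmap at any point, and for even $d$ there are manifolds on which this number is reached.
For colour images with spread tangent vectors, it protects none.
Tangent-space projection remains a sound defence for Gradient and x$\odot$Grad, but not for Integrated Gradients.

These are existence results.
They do not bound the size of a network that realizes the attack, and we have not run experiments.
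The factor $\lambda$ may be large, which an auditor with access to unnormalized explanations could notice.
We leave open the last pixel for odd $d$, the optimal count for Integrated Gradients, and whether the infimum zero in Theorem~\ref{th:main}(c) is attained.

\appendix
\section{Proofs}
We use two elementary facts repeatedly.
First, the image of a $C^1$ map from a manifold into a manifold of larger dimension is a null set.
Second, the minimum of a continuous function of $(x,u)$ over the unit sphere of $E_x$, or over a closed ball in $E_x$ of continuous radius, is continuous in $x$.
The latter follows by choosing a local orthonormal frame of $E$.

\subsection{Theorem~\ref{th:round}}\label{app:round}
\subsubsection{Part (a)}
Let $k=\lfloor(d+r)/c\rfloor$.
If $k\ge n$, take $v=b$. Assume from now on that $k<n$.

\textbf{A generic direction:}
For a set $J$ of $k+1$ pixels, the map $(x,u)\mapsto u_J$ with $u\in E_x$ sends a manifold of dimension $d+r$ to a space of dimension $c(k+1)>d+r$.
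Its image is null.
We can therefore fix $w\in\R^D$ such that
\begin{equation}\label{eq:generic}
w_J\ne u_J\qquad\text{for all } x\in S,\ u\in E_x,\ |J|=k+1 .
\end{equation}

\textbf{Projection:}
Define the compact convex sets
\[
K_x=\{v:\|v_p\|\le t_p(x)\text{ for all }p\},\qquad Q_x=K_x\cap\big(b(x)+E_x^\perp\big).
\]
There are continuous positive functions $\gamma$ and $L$ on $S$ such that $K_x$ contains the closed Euclidean ball of radius $\gamma(x)$ about $b(x)$ and lies in the one of radius $L(x)$ about $0$.
Fix $x$ and $\mu\ge1$, and let $v$ be the point of $Q_x$ nearest to $\mu w$.
Since $b(x)$ is interior to $K_x$, the normal cone of $Q_x$ at $v$ is the sum of $E_x$ and the normal cone of $K_x$ at $v$.
Hence
\begin{equation}\label{eq:kkt}
\mu w-v=\mu u+\nu,\qquad u\in E_x,\qquad\langle\nu,y-v\rangle\le0\ \text{ for all }y\in K_x .
\end{equation}
As $K_x$ is a product, $\nu_p=0$ whenever $\|v_p\|<t_p(x)$.

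We bound $u$ independently of $\mu$.
If $\nu\ne0$, take $y=b+\gamma\nu/|\nu|$ in \eqref{eq:kkt} and use $u\perp v-b$ to get
\[
\gamma|\nu|\le\langle\nu,v-b\rangle=\langle\mu w-v,v-b\rangle\le2L\,|\mu w-v| .
\]
In all cases, it follows that
\[
|u|\le B(x):=\big(1+2L(x)/\gamma(x)\big)\big(|w|+L(x)\big).
\]
By \eqref{eq:generic} and compactness, the continuous function
\[
\rho(x)=\min_{|J|=k+1}\ \min_{u\in E_x,\ |u|\le B(x)}|w_J-u_J|
\]
is positive.
Choose $\mu(x)=1+L(x)/\rho(x)$, and let $v(x)$ be the corresponding nearest point.
Suppose that $\|v(x)_p\|<t_p(x)$ on a set $J$ of $k+1$ pixels.
Then $\nu_J=0$, and \eqref{eq:kkt} gives $|w_J-u_J|=|v_J|/\mu\le L/\mu<\rho$.
This is a contradiction, so at most $k$ pixels are exceptional.

\textbf{Continuity:}
Let $x_j\to x$.
The sequence $v(x_j)$ is bounded, and each of its limit points $v^*$ lies in $Q_x$.
Take $y\in Q_x$ and $0<\theta<1$.
The points
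\[
y_j=b(x_j)+\theta\,(1-P_{x_j})\big(y-b(x)\big)
\]
converge to $b(x)+\theta(y-b(x))$, which satisfies all inequalities defining $K_x$ strictly.
So $y_j\in Q_{x_j}$ for large $j$, and $|\mu(x_j)w-v(x_j)|\le|\mu(x_j)w-y_j|$.
Passing to the limit in $j$ and then letting $\theta\to1$ gives $|\mu(x)w-v^*|\le|\mu(x)w-y|$.
The nearest point is unique, so $v^*=v(x)$. $\square$

\subsubsection{Part (b)}
If $d+r\ge D$, take $e=b$.
Otherwise, apply the same dimension count to each set $I$ of $d+r+1$ coordinates and each choice of signs.
It gives $w\in(1,2)^D$ such that no vector $u$ in any $E_x$ has $|u^i|=w^i$ for $d+r+1$ indices $i$.

For $0<\eta\le1$, let $e$ be the unique minimizer of
\[
\varphi_\eta(e)=\sum_i w^i|e^i|+\frac\eta2|e|^2\qquad\text{on } b(x)+E_x^\perp .
\]
Then $|e|\le\varphi_\eta(e)\le B(x):=1+\varphi_1(b(x))$.
By optimality, some subgradient $u$ of $\varphi_\eta$ at $e$ lies in $E_x$.
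It satisfies $|u|\le|w|+B(x)$, and $|u^i|=w^i+\eta|e^i|$ whenever $e^i\ne0$.
The function
\[
\rho(x)=\min_{|I|=d+r+1}\ \min_{u\in E_x,\ |u|\le|w|+B(x)}\ \max_{i\in I}\big|\,|u^i|-w^i\big|
\]
is continuous and positive.
Choose $\eta(x)=\min\{1,\rho(x)/(2B(x))\}$.
Then $\big|\,|u^i|-w^i\big|\le\rho(x)/2$ on the support of $e(x)$, so this support has at most $d+r$ elements.

For continuity, let $x_j\to x$.
The sequence $e(x_j)$ is bounded, and every $y\in b(x)+E_x^\perp$ is the limit of the feasible points $b(x_j)+(1-P_{x_j})(y-b(x))$.
Each limit point of $e(x_j)$ therefore minimizes $\varphi_{\eta(x)}$ on $b(x)+E_x^\perp$, and so equals $e(x)$. $\square$

\subsection{Theorem~\ref{th:spread}}\label{app:spread}
We need two results on dynamical systems.
\begin{itemize}
\item \emph{{\L}ojasiewicz's theorem} \cite{loj}: on a compact real-analytic Riemannian manifold, every trajectory of the negative gradient flow of a real-analytic function converges to a critical point.
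\item \emph{The centre-stable manifold theorem} \cite[Theorem~III.7]{shub}: let $y$ be a fixed point of a smooth diffeomorphism whose derivative at $y$ has $\ell$ eigenvalues of modulus greater than one, counted with multiplicity. Then there are an open neighbourhood $U$ of $y$ and a $C^1$ embedded disc $W$ of codimension $\ell$ that contains every point whose forward orbit stays in $U$.
\end{itemize}

\textbf{Step 1: Smoothing the norms.}
Choose $C$ with $|y|\le C\|y\|_*$ on $\R^c$. By duality, $\|y\|\le C|y|$.
Let $\sigma(x)$ be the minimum of the right side minus the left side of \eqref{eq:spread}, over unit vectors $u\in E_x$ and sets $J$ with $(c-1)|J|<d+r$.
This function is continuous and positive. Put
\[
\eta(x)=\min\Big\{\frac{\sigma(x)}{2\sqrt n},\ \frac{\delta}{2C}\Big\}.
\]

Call a norm $N$ on $\R^c$ \emph{round} if it is real-analytic away from $0$ and $\nabla^2N(z)$ is positive definite on $z^\perp$ for all $z\ne0$.
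Finite convex combinations of round norms are round.
For $a\ge0$, the function $a\|\cdot\|_*$ is a uniform limit of round norms on the unit sphere.
To see this, take a sufficiently dense finite spanning subset $Y$ of the unit ball of $\|\cdot\|$, a large integer $q$, and
\[
N(z)=a\Big(\sum_{y\in Y}\langle y,z\rangle^{2q}\Big)^{1/(2q)}+\frac{|z|}{q}.
\]
Near each point of $S$, we can thus choose fixed round norms that approximate $t_p(x)\|\cdot\|_*$ within $\eta(x)$ on the unit sphere.
Gluing them with a smooth locally finite partition of unity gives round norms $N_{x,p}$, jointly smooth in $x$ and $z\neq0$, with
\begin{equation}\label{eq:approx}
\big|N_{x,p}(z)-t_p(x)\|z\|_*\big|\le\eta(x)\,|z| .
\end{equation}
Since $\sum_p|u_p|\le\sqrt n\,|u|$, the spreading condition persists:
\begin{equation}\label{eq:spreadN}
\sum_{p\in J}N_{x,p}(u_p)<\sum_{p\notin J}N_{x,p}(u_p)\qquad\text{if }0\ne u\in E_x\text{ and }(c-1)|J|<d+r .
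\end{equation}

Let $X=(\mathbb S^{c-1})^n$ with its standard metric. For $z\in X$, define
\[
V_x(z)=\big(\nabla N_{x,p}(z_p)\big)_{p=1}^n\in\R^D,\qquad f_x(z)=\tfrac12|P_xV_x(z)|^2 .
\]
A differentiable norm satisfies $\langle\nabla N(z_p),y\rangle\le N(y)$, with equality at $y=z_p$.
Together with \eqref{eq:approx} and $\|v\|=\sup_{y\ne0}\langle v,y\rangle/\|y\|_*$, this gives
\begin{equation}\label{eq:size}
\big|\,\|V_x(z)_p\|-t_p(x)\big|\le C\eta(x)\le\delta/2\qquad\text{for all } z\in X .
\end{equation}
It remains to choose $z$ smoothly in $x$ so that $f_x(z)$ is small.

\textbf{Step 2: Critical points with $f_x>0$ have index at least $d+1$.}
Fix $x$ and such a critical point $z$, and put $u=P_xV_x(z)\ne0$.
Let $A_p=\nabla^2N_{x,p}(z_p)$, and let $A$ be the block-diagonal matrix with these blocks.
By homogeneity, $A_pz_p=0$.
By symmetry and roundness, $A_p$ maps $z_p^\perp$ onto itself.
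For $\zeta\in T_zX$, we have $df_x(\zeta)=\langle u,A\zeta\rangle$.
Criticality therefore means that $u_p=\alpha_pz_p$ for some real numbers $\alpha_p$.
With $J=\{p:\alpha_p>0\}$, Euler's identity gives
\[
0<|u|^2=\langle u,V_x(z)\rangle=\sum_p\alpha_pN_{x,p}(z_p)=\sum_{p\in J}N_{x,p}(u_p)-\sum_{p\notin J}N_{x,p}(u_p).
\]
By \eqref{eq:spreadN}, it follows that $(c-1)|J|\ge d+r$.

Take a curve $z(s)$ in $X$ through $z$ with velocity $\zeta$, and let $v(s)=V_x(z(s))$.
Then $\langle z_p(s),v_p'(s)\rangle=0$ for all $s$.
Differentiating gives $\langle z_p,v_p''\rangle=-\langle\zeta_p,A_p\zeta_p\rangle$ at $s=0$.
Hence
\[
\operatorname{Hess}f_x(\zeta,\zeta)=|P_xv'|^2+\langle u,v''\rangle=|P_xA\zeta|^2-\sum_p\alpha_p\langle\zeta_p,A_p\zeta_p\rangle .
\]
This form is negative definite on the space of $\zeta\in T_zX$ that are supported on $J$ and satisfy $P_xA\zeta=0$.
Since $\langle u,P_xA\zeta\rangle=df_x(\zeta)=0$, the vector $P_xA\zeta$ lies in $E_x\cap u^\perp$, which has dimension $r-1$.
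The space in question thus has dimension at least $(c-1)|J|-(r-1)\ge d+1$.

\textbf{Step 3: One starting point works for all $x$.}
Consider the smooth vector field $(0,-\operatorname{grad}f_x(z))$ on $S\times X$.
It is complete, because each trajectory stays in a compact fibre $\{x\}\times X$.
Its time-one map $\psi$ is a smooth diffeomorphism.

Call $(x,z)$ \emph{bad} if $z$ is a critical point of $f_x$ with $f_x(z)>0$.
A bad point is fixed by $\psi$.
The derivative of $\psi$ there preserves $T_zX$ and acts on it as $\exp(-\operatorname{Hess}f_x)$.
By Step~2, it has at least $d+1$ eigenvalues greater than one.
The centre-stable manifold theorem thus gives a neighbourhood $U$ and a disc $W$ with
\[
\dim W\le(d+\dim X)-(d+1)<\dim X .
\]
By second countability, countably many of these neighbourhoods $U_j$ cover all bad points.
A trajectory that converges to a bad point eventually stays in some $U_j$.
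Its starting point therefore lies in $\bigcup_j\bigcup_{i\ge0}\psi^{-i}(W_j)$.
The projection of this set to $X$ is a countable union of null sets.
Choose $z^0\in X$ outside it.

Let $z(x,s)$ be the trajectory of $-\operatorname{grad}f_x$ that starts at $z^0$.
For each $x$, the function $f_x$ is real-analytic, so $z(x,s)$ converges to a critical point as $s\to\infty$.
This limit is not bad.
Hence $f_x(z(x,s))$ decreases to $0$ for \emph{every} $x\in S$.

\textbf{Step 4: Stopping the flow.}
By continuity, $S$ is covered by open sets $S_j$ with times $s_j\ge0$ such that
\[
\big|P_xV_x(z(x,s))\big|<\frac{\delta}{2C}
\]
for $x\in S_j$ and $s=s_j$. By monotonicity, this also holds for $s\ge s_j$.
Take a smooth partition of unity $(\chi_j)$ subordinate to this cover and put $s(x)=\sum_j\chi_j(x)s_j$.
For each $x$, we have $s(x)\ge s_j$ for some $j$ with $x\in S_j$, so the inequality holds at $s=s(x)$.
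The field
\[
v(x)=(1-P_x)\,V_x\big(z(x,s(x))\big)
\]
is smooth and orthogonal to $E$.
Its blocks are within $\delta/2$ of those of $V_x(z(x,s(x)))$ in the norm $\|\cdot\|$.
Now \eqref{eq:size} completes the proof. $\square$

\subsection{Theorem~\ref{th:ext}}\label{app:ext}
Put $\nu=\Lambda_x^{-1}v$.
As $\Lambda_x$ is symmetric, $v\perp E$ means that $\nu(x)\perp T_xS$ and, for Integrated Gradients, also that $\nu(x)\perp x-\bar x$.

Let $v$ be smooth.
Let $\pi:U\to S$ be the projection of a tubular neighbourhood.
Since $S$ is closed, there is a smooth $\chi$ on $\R^D$ that is supported in $U$ and equals one near $S$.
Define
\[
\Phi(y)=\chi(y)\,\big\langle\nu(\pi(y)),\,y-\pi(y)\big\rangle ,
\]
extended by zero outside $U$.
The derivative of $\pi$ at $x\in S$ is $\Pi_x$.
On $S$, we therefore have $\Phi=0$ and $\nabla\Phi=(1-\Pi_x)\nu=\nu$.
For Gradient and x$\odot$Grad, take $F=\Phi$.
For Integrated Gradients, take $F=\mathcal L\Phi$.
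Then $F=\langle x-\bar x,\nu\rangle=0$ on $S$, and the identity \eqref{eq:radial} gives $h_F=\Lambda_x\nu=v$.

For continuous $v$, we use the $C^1$ case of Whitney's extension theorem \cite{whitney34}.
Let $f$ and $\nu$ be continuous on a closed set, with $f(y)-f(x)-\langle\nu(x),y-x\rangle=o(|y-x|)$ uniformly on its compact subsets.
The theorem states that $f$ has a $C^1$ extension to $\R^D$ whose gradient on that set is $\nu$.
The hypothesis holds on $S$ for $f=0$, because $\nu$ is normal and $|(1-\Pi_x)(y-x)|=O(|y-x|^2)$ locally uniformly for $x,y\in S$.
Conversely, if $F\in C^1$ vanishes on $S$, then $\nabla F$ is a continuous normal field along $S$, so $\Lambda_x\nabla F\perp E$. $\square$

\subsection{Theorem~\ref{th:typical}}\label{app:typical}
Choose $C\ge1$ with $C^{-1}|y|\le\|y\|_*\le C|y|$ on $\R^c$.
The function $N(u)=\sum_pt_p\|u_p\|_*$ is $C\sqrt n$-Lipschitz.
Let $\theta$ be uniform on the unit sphere of $\R^D$.
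Writing a standard Gaussian vector as its length times $\theta$ gives $\mathbb E|\theta^1|\ge\sqrt{2/(\pi D)}\ge1/(2\sqrt D)$.
Hence
\[
\mathbb E\,N(\theta)\ge4a\sqrt n,\qquad a=\frac{\tau}{8C\sqrt c}.
\]
By concentration on the sphere \cite[Theorem~5.1.4]{vershynin}, an $\ell$-Lipschitz function of $\theta$ deviates from its mean by $s$ or more with probability at most $2\exp(-c_0Ds^2/\ell^2)$, where $c_0>0$ is an absolute constant.
Thus $N(\theta)\ge3a\sqrt n$ except with probability $2\exp(-c_0a^2n/C^2)$.

Choose $\kappa\in(0,1)$ with $2\kappa\le c_0a^2/C^2$ and $C\sqrt{2\kappa}<a$. Then also $C\kappa<a$.
By a union bound, with probability at least $1-2e^{-\kappa n}$, we have $N(Oy)\ge3a\sqrt n$ for all centres $y$ of the covering.
On this event, $N(u)\ge2a\sqrt n$ for every unit tangent vector $u$ of $OS$.
Every set $J$ in \eqref{eq:spread} has $|J|<2d\le2\kappa n$, so
\[
\sum_{p\in J}t_p\|u_p\|_*\le C\sqrt{|J|}<a\sqrt n\le\tfrac12N(u).
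\]
This is \eqref{eq:spread}. $\square$

\end{document}
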